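# Model selection shortens distribution-free confidence intervals in quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence intervals for a focus parameter, such as a minimum effective dose, in a nonlinear quantile regression model with $q$ parameters. Coverage is required for every sample size $n$, every parameter value and all independent errors with the prescribed quantile. Although no submodel may be assumed to be true, a submodel that happens to fit well can reduce the order of the length. For regular i.i.d. data with sub-Gaussian gradients and $q\le n^{2/3-\kappa}$, one interval attains the order
$$n^{-1/2}+(p/n)^{3/4}+q^{5/8}n^{-3/4}+(qr/n)^{1/2}$$
simultaneously for the full model and for a fixed number of submodels of dimension $p\le n/q$ at distance $r$ from the truth. For Gaussian covariates we prove a lower bound that matches up to constants if $p\le q^{5/6}$ and $nr^2\le q^{1-\kappa}$, and up to a factor $(\log n)^{1/4}$ otherwise. In this setting, root-$n$ length at a narrow model of fixed dimension is possible if and only if $q=O(n^{2/5})$.

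Keywords and Phrases: quantile regression, focused model selection, honest confidence interval, adaptation

AMS Subject Classification: 62J02, 62G15, 62C20

## 1 Introduction

A quantile regression model [see Koenker and Bassett (1978)] is often fitted in order to learn a single quantity, for example the minimum effective dose (MED) in a clinical trial. Behl, Claeskens and Dette (2014) extended the focused information criterion (FIC) of Claeskens and Hjort (2003) to this situation. Their criterion selects the submodel with the smallest estimated mean squared error for the focus. It leaves open whether the gain from a good submodel can be turned into a more precise *valid* statement about the focus.

The known answers to this question are largely negative. Intervals that ignore the selection step can undercover severely [see Kabaila and Leeb (2006)]. For linear functionals in Gaussian models with convex symmetric parameter sets, intervals that do cover cannot be of smaller order at a submodel [see Cai and Low (2004) and Armstrong and Kolesár (2018)].

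In quantile regression a strong notion of validity is available, because the signs of the errors have a known distribution. Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009) used this fact to obtain finite sample confidence regions for the whole parameter. A focus is then treated by projection, with the critical value of a $q$-dimensional statistic, which corresponds to a length of order $(q/n)^{1/2}$. Takatsu and Kuchibhotla (2025) construct honest regions for general M-estimation problems, again for the whole parameter. Wald intervals are shorter, but they are asymptotic and require smooth error densities. For a smoothed estimator, He et al. (2023) prove asymptotic normality when $q^{8/3}=o(n)$. Xie, Gao and Lafferty (2025) obtain root-$n$ intervals for one coefficient when $q^2\lesssim n$, for contaminated i.i.d. errors that are independent of the design.

The present paper shows that, if validity rests on the quantile restriction alone, submodels do improve the order of the length, and it determines by how much. Under the conditions of Sections 3 and 4, a candidate of dimension $p$ at distance $r$ from the true parameter should be judged by
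$$\Lambda(p,r)=\Big(\frac pn\Big)^{3/4}+\frac{q^{5/8}}{n^{3/4}}+\Big(\frac{qr}{n}\Big)^{1/2}. \tag{1.1}$$
The three terms are the prices for the size of the candidate, for not knowing that it is true, and for its misspecification. At a narrow model of fixed dimension the Wald length can be approached arbitrarily closely if $q=o(n^{2/5})$, and the exponent $2/5$ is sharp. Intervals whose length is distributed in the same way for all nuisance coefficients lose the root-$n$ rate already near $q=n^{1/3}$.

Several ingredients have a history. Projecting a score test over a preliminary confidence set goes back to Berger and Boos (1994); see also Chaudhuri and Zivot (2011). The radius $q^{1/4}n^{-1/2}$, and its attainment by U-statistics, are known from adaptive confidence balls [see Li (1989) and Robins and van der Vaart (2006)]. The lower bound uses the second moment method [see Ingster and Suslina (2003)] and vanishing Hermite coefficients, as in Diakonikolas, Kane and Stewart (2017).

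Section 2 fixes the notation. Section 3 constructs the interval and bounds its length, and Section 4 gives the lower bound. Limitations are discussed in Section 5, and the technical arguments are collected in Section 6.

## 2 Preliminaries

Let $g(x;b)$ be a regression function, continuous in $b\in\Theta$, where $\Theta\subset\mathbb R^q$ is compact. Let $\mu:\Theta\to\mathbb R$ be the focus. The data $(X_i,Y_i)$, $i=1,\dots,n$, *follow the model with parameter $\beta\in\Theta$* if, given all covariates, the responses are independent and
$$P\big(Y_i\le g(X_i;\beta)\mid X_1,\dots,X_n\big)=\tau,\qquad i=1,\dots,n. \tag{2.1}$$
Here $\tau\in(0,1)$ is fixed. For $\alpha\in(0,1/2)$, an interval $I$ is called *honest* if $P(\mu(\beta)\in I)\ge1-\alpha$ whenever the data follow the model with parameter $\beta$. Its length is $|I|$, and $|\emptyset|=0$.

The candidate models are nonempty sets $\Theta_j=\Theta\cap A_j$, $j=1,\dots,M$. Each $A_j$ is an affine subspace whose direction space $E_j$ has dimension $p_j$. The index $j=0$ refers to the full model, so that $E_0=\mathbb R^q$ and $p_0=q$. The misspecification of candidate $j$ is the Euclidean distance $r_j=\operatorname{dist}(\beta,\Theta_j)$. The local alternatives of Behl et al. (2014) correspond to $r_j=O(n^{-1/2})$.

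**Example 2.1** Let $x=(w,z)$ consist of a dose and baseline covariates, and consider the Hill model
$$g(x;\beta)=\theta_4+\frac{\theta_1w^{\theta_3}}{\theta_2^{\theta_3}+w^{\theta_3}}+z^\top\gamma,\qquad\beta=(\theta,\gamma).$$
At $z=0$, the MED for the effect level $\Delta_0$ is $\mu(\beta)=\theta_2\{(\Delta_0-\theta_4)/(\theta_1+\theta_4-\Delta_0)\}^{1/\theta_3}$. Candidates arise from the restrictions $\theta_3=1$ or $\theta_4=0$ and from deleting covariates.

We write $m(x,b)=\nabla_bg(x;b)$, and $\rho_\tau(u)=u(\tau-1\{u<0\})$ for the check function. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\psi_2}$ denote the Euclidean or operator norm, the Frobenius norm and the sub-Gaussian norm. Finally,
$$\bar q=q+\log n,\qquad h=(\bar q/n)^{1/3},\qquad a_n=q^{1/4}n^{-1/2}.$$

## 3 An adaptive distribution-free interval

Fix $\lambda\in(0,1/2)$ and $\varepsilon>0$ with $\alpha_1:=\alpha-(6M+7)\varepsilon>0$. Split the sample into blocks $J_1,J_2$ of size $\lfloor\lambda n\rfloor$ and a block $J_3$ of the remaining size $N$. Averages over $J_3$ are denoted by $P_N$.

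Let $\hat\beta_j$ minimize $\sum_{i\in J_1}\rho_\tau(Y_i-g(X_i;b))$ over $\Theta_j$, and put $\hat m(x)=m(x,\hat\beta_0)$. Following Powell (1991), define
$$\hat Q=\frac1{2h|J_2|}\sum_{i\in J_2}1\{|Y_i-g(X_i;\hat\beta_0)|\le h\}\,\hat m(X_i)\hat m(X_i)^\top .$$
Put $\hat v=\hat Q^{-1}\nabla\mu(\hat\beta_0)$. Derivatives, inverses and averages that do not exist are replaced by zero. Let $\Pi_j$ be the orthogonal projection onto $(\hat QE_j)^\perp$, and set
$$s_i(b)=1\{Y_i\le g(X_i;b)\}-\tau,\qquad S(b)=P_N\,\hat m\,s(b).$$
Let $\mathcal C$ be the set of all $b\in\Theta$ that pass the following three tests.

**(T1)** $|\hat v^\top S(b)|\le\hat c$. Here $\hat c$ is the $(1-\alpha_1)$-quantile, given the data, of $|N^{-1}\sum_{i\in J_3}\hat v^\top\hat m(X_i)(B_i-\tau)|$ for independent Bernoulli($\tau$) variables $B_i$.

**(T2)** For every $j=0,\dots,M$ and both $\Pi\in\{\mathrm{Id},\Pi_j\}$,
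$$\varepsilon\|\Pi(S(b)-S(\hat\beta_j))\|^2\le2U+6L(b)+9\|G\|_F/\varepsilon, \tag{3.1}$$
where, with indices in $J_3$,
$$G_{ik}=\frac{\hat m(X_i)^\top\Pi\hat m(X_k)}{N^2},\quad U=\sum_{i\ne k}G_{ik}s_i(\hat\beta_j)s_k(\hat\beta_j),\quad L(b)=\sum_iG_{ii}|s_i(b)-s_i(\hat\beta_j)|.$$

**(T3)** $P_N\operatorname{clip}\big(g(X;b)-g(X;\hat\beta_0)\big)s(b)\le(4\varepsilon N)^{-1/2}$, where $\operatorname{clip}(u)=\max(-1,\min(1,u))$.

The interval $\hat I$ is the convex hull of $\mu(\mathcal C)$. Test (T3) removes distant parameters, (T2) confines $\mathcal C$ to a thin tube around every candidate that fits well, and (T1) controls the focus.

### 3.1 Finite sample coverage

**Theorem 3.1** *The interval $\hat I$ is honest for all $n$ and $q$. No smoothness of the error distributions and no identifiability is required.*

**Proof.** Condition on all covariates and on the responses in $J_1\cup J_2$. By (2.1), the variables $s_i(\beta)+\tau$, $i\in J_3$, are independent Bernoulli($\tau$). Hence $\beta$ fails (T1) with probability at most $\alpha_1$. By Chebyshev's inequality it fails (T3) with probability at most $\varepsilon$. It remains to show that each of the $2(M+1)$ inequalities (3.1) fails at $\beta$ with probability at most $3\varepsilon$.

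Put $D_i=s_i(\hat\beta_j)-s_i(\beta)$ and $e_i=ED_i=Es_i(\hat\beta_j)$. Each $D_i$ takes its values either in $\{0,1\}$ or in $\{0,-1\}$. Therefore $E|D_i|=|e_i|$ and $\operatorname{Var}D_i\le|e_i|$. The matrix $G$ is positive semidefinite. Write
$$A=e^\top Ge,\qquad\ell=\sum_iG_{ii}|e_i|,\qquad\Phi=\|G\|_F,$$
and let $G^\circ$ be $G$ with its diagonal set to zero. Then $EU\ge A-\ell$, and Hoeffding's decomposition gives
$$\operatorname{Var}U\le\|G^\circ e\|^2+\Phi^2/8\le2\Phi A+3\Phi^2 .$$
Moreover $EL(\beta)=\ell$, $\operatorname{Var}L(\beta)\le\Phi\ell$ and $E\,D^\top GD\le A+\ell$. By the inequalities of Chebyshev and Markov, and $2\sqrt{xy}\le x+y$, each of the statements
$$U\ge\frac A2-\ell-\frac{3\Phi}\varepsilon,\qquad L(\beta)\ge\frac\ell2-\frac\Phi{2\varepsilon},\qquad\varepsilon D^\top GD\le A+\ell$$
fails with probability at most $\varepsilon$. Together they give
$$\varepsilon D^\top GD\le2U+3\ell+6\Phi/\varepsilon\le2U+6L(\beta)+9\Phi/\varepsilon,$$
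which is (3.1) at $b=\beta$. □

### 3.2 Length under local alternatives

The following assumptions are used only for the length. The constants $K\ge1$ and $\kappa\in(0,1/2)$ and the number $M$ are fixed. The model, the focus and the distribution may depend on $n$.

(A0) $\Theta$ is convex with diameter at most $K$. Moreover $q\le n^{2/3-\kappa}$ and $p_jq\le n$ for $j\ge1$. (The last condition is automatic if $q\le\sqrt n$.)

(A1) The pairs $(X_i,Y_i)$ are i.i.d. and satisfy (2.1). The conditional density of $Y-g(X;\beta)$ satisfies $f(u|x)\le K$, $f(0|x)\ge1/K$ and $|f(u|x)-f(0|x)|\le K|u|$.

(A2) $g(x;\cdot)$ is continuously differentiable. For all $b,b'\in\Theta$ and unit vectors $u$,
$$\|u^\top m(X,b)\|_{\psi_2}\le K,\qquad\|u^\top(m(X,b)-m(X,b'))\|_{L^2}\le K\|b-b'\|.$$
The envelope $\bar m(X)=\sup_b\|m(X,b)\|$ satisfies $\|\bar m(X)\|_{\psi_2}\le K\sqrt q$.

(A3) $E(g(X;b)-g(X;\beta))^2\ge\|b-\beta\|^2/K$ for all $b\in\Theta$, and the eigenvalues of $V=E\,m(X,\beta)m(X,\beta)^\top$ are at least $1/K$.

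(A4) $\nabla\mu$ is $K$-Lipschitz on $\Theta$, and $1/K\le\|\nabla\mu(\beta)\|\le K$.

Put $Q=E\,f(0|X)m(X,\beta)m(X,\beta)^\top$. Its eigenvalues are bounded away from zero and infinity. So is the sandwich variance of the full model,
$$\sigma^2=\tau(1-\tau)\nabla\mu(\beta)^\top Q^{-1}VQ^{-1}\nabla\mu(\beta).$$
Let $z_u$ denote the $u$-quantile of the standard normal law.

**Theorem 3.2** *Uniformly over all models and distributions satisfying (A0)–(A4),*
$$|\hat I|\le\frac{2z_{1-\alpha_1/2}\,\sigma+o_P(1)}{\sqrt N}+O_P\Big(\min_{0\le j\le M}\Lambda(p_j,r_j)\Big).$$

**Proof.** Write $t_b=\|b-\beta\|$ and $\Psi(b)=E[S(b)\mid J_1,J_2]$, where we condition on the data in these two blocks. By (A0),
$$\bar q(\log n)^4/n=o(a_n). \tag{3.2}$$
The following statements are proved in the Appendix. The stochastic orders in (3.4) and (3.5) are uniform in $b\in\Theta$.
$$\|\hat\beta_j-\beta\|=O_P\big(r_j+\sqrt{p_j/n}\big),\qquad\|\hat Q-Q\|=O_P(h), \tag{3.3}$$
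$$\|\Psi(b)-\hat Q(b-\beta)\|=O_P\big(t_b(t_b+h)\big), \tag{3.4}$$
$$\|S(b)-S(\beta)-\Psi(b)\|=O_P\Big(\sqrt{\bar q(t_b+a_n)/n}\Big),\qquad P_N|s(b)-s(\beta)|=O_P(t_b+a_n), \tag{3.5}$$
$$\sup_{b\in\mathcal C}t_b=o_P(1). \tag{3.6}$$
For a $p$-dimensional subspace $E$ and numbers $1/n\le t'\le t\le2K$, define the tube
$$T(t,t',E)=\{b\in\Theta:t_b\le t,\ \operatorname{dist}(b-\beta,E)\le t'\}.$$
We also prove there that
$$\sup_{b\in T(t,t',E)}\big|\hat v^\top(S(b)-S(\beta)-\Psi(b))\big|=O_P\Big(\sqrt{\frac{(p+1)t+qt'}n}+\frac{q\log^2n}n\Big). \tag{3.7}$$

Let $j$ minimize $\Lambda_j=\Lambda(p_j,r_j)$. Since $\Lambda_j\le\Lambda_0\le2(q/n)^{3/4}$, we have $r_j\le4\sqrt{q/n}$. Put
$$R'=r_j+a_n,\qquad R=R'+\sqrt{p_j/n}.$$
Then $R=O(h)$, and $\|\hat\beta_j-\beta\|=O_P(R)$ by (3.3).

*Step 1: the right-hand side of (3.1).* Condition on $J_1,J_2$. By (A2),
$$E\|G\|_F^2=O(q/n^2+q^2/n^3)=O(a_n^4).$$
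The vectors $\Pi\hat m(X_i)s_i(\hat\beta_j)$ are i.i.d. with mean $\psi=\Pi\Psi(\hat\beta_j)$, and their second moment matrix has bounded norm. Hence $EU\le\|\psi\|^2$ and $\operatorname{Var}U=O(\|\psi\|^2/n+q/n^2)$, so that $U=O_P(\|\psi\|^2+a_n^2)$. Sub-Gaussianity gives $\max_{i\in J_3}\|\hat m(X_i)\|^2=O_P(\bar q)$. Therefore (3.5) yields $L(b)=O_P(\bar q(t_b+R)/n)$.

Insert these bounds into (3.1), and apply (3.4) and (3.5) at $b$ and at $\hat\beta_j$. Uniformly in $b\in\mathcal C$, we obtain
$$\|\Pi\hat Q(b-\beta)\|=O_P\Big(\|\Pi\hat Q(\hat\beta_j-\beta)\|+a_n+\sqrt{\frac{\bar q(t_b+R)}n}+t_b(t_b+h)+Rh\Big). \tag{3.8}$$

*Step 2: $\mathcal C$ lies in a tube.* First take $\Pi=\mathrm{Id}$. By (3.2) and (3.6), the third and fourth terms in (3.8) are $o_P(t_b+R)$. The parts involving $t_b$ can be absorbed into the left-hand side, which gives $\sup_{\mathcal C}t_b=O_P(R)$.

Next let $j\ge1$ and take $\Pi=\Pi_j$. With probability tending to one, $\|\Pi_j\hat Qu\|=\operatorname{dist}(\hat Qu,\hat QE_j)$ is within constant factors of $\operatorname{dist}(u,E_j)$ for all $u$. Also $\operatorname{dist}(\hat\beta_j-\beta,E_j)\le r_j$. Since $R=O(h)$ and $h^3=\bar q/n$, we have $Rh=O(\sqrt{\bar qR/n})$. Finally, (3.2) and $p_jq\le n$ give
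$$\frac{\bar qR}n=\frac{\bar qR'}n+\frac{\bar q}n\sqrt{\frac{p_j}n}=O(R'^2).$$
Thus (3.8) yields $\sup_{\mathcal C}\operatorname{dist}(b-\beta,E_j)=O_P(R')$. For $j=0$ this is trivial. Consequently $\mathcal C\subset T(BR,BR',E_j)$ with probability arbitrarily close to one, if the constant $B$ and the sample size are large.

*Step 3: the focus.* With probability tending to one, $\hat v^\top\hat Q=\nabla\mu(\hat\beta_0)^\top$. By (3.4), (3.7) and (A4), uniformly in $b\in\mathcal C$,
$$\hat v^\top(S(b)-S(\beta))=\mu(b)-\mu(\beta)+O_P\Big(Rh+\sqrt{\frac{(p_j+1)R+qR'}n}+\frac{q\log^2n}n\Big).$$
The remainder is $O_P(\Lambda_j)+o_P(n^{-1/2})$. Indeed, $\sqrt{qR'/n}\le\Lambda_j$, $\sqrt{p_jR/n}\le\Lambda_j$ and $q\log^2n/n=O(q^{5/8}n^{-3/4})$. For the first term, Young's inequality gives
$$Rh=R'h+h\sqrt{p_j/n}=O\Big(\sqrt{\bar qR'/n}+\bar q/n+(p_j/n)^{3/4}\Big),$$
and $R'\log n\to0$.

Comparing two points of $\mathcal C$ and using (T1), we find
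$$|\hat I|\le2\hat c+O_P(\Lambda_j)+o_P(n^{-1/2}).$$
By (3.3) and (A2), $\tau(1-\tau)P_N(\hat v^\top\hat m)^2=\sigma^2+o_P(1)$ and $P_N|\hat v^\top\hat m|^3=O_P(1)$. The Berry–Esseen theorem, applied to the Bernoulli sum in (T1), now gives $\sqrt N\hat c=z_{1-\alpha_1/2}\sigma+o_P(1)$. □

## 4 Optimality of the criterion

For the lower bound consider the model
$$g(X;\beta)=g_0(W;\theta)+Z^\top\gamma,\qquad\theta\in\Theta_*\subset\mathbb R^{p_*},\quad\|\gamma\|\le1, \tag{4.1}$$
where $Z\sim\mathcal N(0,\mathrm{Id}_{q-p_*})$ is independent of $W$. The function $g_0$, the set $\Theta_*$ and the law of $W$ are fixed, and $g_0(w;\cdot)$ is Lipschitz uniformly in $w$. The focus is a fixed function $\mu(\theta)$, differentiable with nonzero gradient at an interior point $\theta_0$ of $\Theta_*$.

Let $f$ be a fixed, positive, Lipschitz density whose distribution function satisfies $F(0)=\tau$. Assume that for $|s|\le1$
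$$\int\frac{(f(y-s)-f(y))^2}{f(y)}dy\le Ks^2,\qquad\int\frac{(f(y-s)+f(y+s)-2f(y))^2}{f(y)}dy\le Ks^4. \tag{4.2}$$
Suitably shifted normal and Cauchy densities are examples. Let $P_\gamma$ be the law of an i.i.d. sample from (4.1) with parameter $(\theta_0,\gamma)$ and with errors of density $f$, independent of $X$.

For $p_*\le p\le q$, consider the candidate in which the last $q-p$ coordinates of $\gamma$ vanish. Let $\mathcal B(p,r)$ be the set of $\gamma$ in the unit ball for which these coordinates have norm at most $r$.

**Theorem 4.1** *In the setting (4.1), (4.2), fix $\kappa\in(0,1/2)$ and $\eta>0$. There is a $c>0$ such that, for all large $n$, all $p_*\le p\le q\le n^{2/3-\kappa}$, all $r\ge0$ and every honest interval $I$,*
$$\sup_{\gamma\in\mathcal B(p,r)}P_\gamma\Big(|I|\ge c\Big[n^{-1/2}+\frac{\min\{\Lambda(p,r),\Lambda(q,0)\}}{\omega}\Big]\Big)\ge1-2\alpha-\eta .$$
*Here $\omega=1$ if $p\le q^{5/6}$ and $nr^2\le q^{1-\kappa}$, and $\omega=(\log n)^{1/4}$ otherwise.*

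**Proof.** Let $n^{1/4}\le d\le q-p_*$. Let $\pi$ be the uniform distribution on the sphere of radius $\rho$ in the first $d$ coordinates of $\gamma$, and put $P_\pi=\int P_\gamma\,\pi(d\gamma)$. In the Appendix we find constants $c_0,c_1,c_2\in(0,1]$ with the following two properties. First, for large $n$,
$$\operatorname{TV}(P_\pi,P_0)\le\eta/2\qquad\text{if }n\rho^2=c_1\sqrt d. \tag{4.3}$$
Second, let $c_1\sqrt d\le n\rho^2\le c_0d$. Put $\omega_*=1$ if $n\rho^2\le d^{1-\kappa/2}$, and $\omega_*=(\log d)^{1/4}$ otherwise. If
$$\|\theta_1-\theta_0\|=\Delta:=c_2\sqrt{d\rho/n}\,/\omega_*,$$
then there are sample laws $P'_\gamma$, following the model with parameter $(\theta_1,\gamma)$, such that uniformly in $d$ and $\rho$
$$\operatorname{TV}\Big(P_\pi,\int P'_\gamma\,\pi(d\gamma)\Big)\to0. \tag{4.4}$$

Choose $\theta_1-\theta_0$ in the direction of $\nabla\mu(\theta_0)$, so that $|\mu(\theta_1)-\mu(\theta_0)|\ge c\|\theta_1-\theta_0\|$. Suppose that a mixture of the laws $P_\gamma$, $\gamma\in\mathcal B(p,r)$, is within total variation $\eta$ of a mixture of laws that follow the model with $\theta=\theta_1$. Under the first mixture, an honest interval then contains both $\mu(\theta_0)$ and $\mu(\theta_1)$ with probability at least $1-2\alpha-\eta$. It suffices to obtain each term of the lower bound separately in this way.

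For the term $n^{-1/2}$, compare $P_0$ with the law having parameter $(\theta_1,0)$ and error density $f$. By (4.2), their $\chi^2$-divergence is at most $\exp(Cn\|\theta_1-\theta_0\|^2)-1$. If $q\le n^{1/3}$, this term dominates the others. Assume therefore that $q>n^{1/3}$.

For the term $q^{5/8}n^{-3/4}$, take $d=q-p_*$ and $n\rho^2=c_1\sqrt d$, and combine (4.3) with (4.4). Here $\omega_*=1$, and the bound holds at the single point $\gamma=0$.

For the term $\min\{(qr/n)^{1/2},(q/n)^{3/4}\}$, take $d=q-p_*$ and $\rho=\min(r,\sqrt{c_0d/n})$. If $n\rho^2<c_1\sqrt d$, this term is dominated by the previous one. Otherwise (4.4) applies, and $\pi$ is supported in $\mathcal B(p,r)$. For large $n$, the condition $nr^2\le q^{1-\kappa}$ implies $\omega_*=1$.

The term $(p/n)^{3/4}$ is at most $q^{5/8}n^{-3/4}$ if $p\le q^{5/6}$. Otherwise $p>n^{5/18}$, and we apply (4.4) with $d=p-p_*$ and $n\rho^2=c_0d$. This sphere lies inside the candidate model. □

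The assumptions of Sections 3 and 4 are compatible. In Example 2.1, take Gaussian $Z$ and a finite design containing placebo and at least three positive doses. Let $\Theta_*$ be a compact box on which $\theta_1,\theta_2,\theta_3>0$ and $\theta_4<\Delta_0<\theta_1+\theta_4$. Only (A3) needs an argument. Placebo determines $\theta_4$, and $1/(g_0-\theta_4)$ is a combination of $1$ and $w^{-\theta_3}$. The systems $\{1,w^{-a},w^{-a'}\}$ and $\{1,w^{-a},w^{-a}\log w\}$ are Chebyshev systems on $(0,\infty)$ for distinct $a,a'>0$. Hence the map from $\theta$ to the dose effects is an injective immersion, and compactness gives (A3).

**Corollary 4.2** *Suppose that model (4.1) and the laws $P_\gamma$ satisfy (A0)–(A4), and that the narrow model $\gamma=0$ is a candidate.*

*(a) Over the local alternatives $\|\gamma\|\le Cn^{-1/2}$, the optimal order of the length of an honest interval is $n^{-1/2}+q^{5/8}n^{-3/4}$. Root-$n$ length is possible if and only if $q=O(n^{2/5})$.*

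*(b) Let $q=o(n^{2/5})$ and $\eta>0$. If $\lambda$ and $\varepsilon$ are small enough, then under these alternatives $|\hat I|$ is at most $1+\eta$ times the Wald length $2z_{1-\alpha/2}\sigma/\sqrt n$, with probability tending to one.*

*(c) If the length of an honest interval has the same distribution under all $P_\gamma$, then its order is at least $(q/n)^{3/4}(\log n)^{-1/4}$, even at $\gamma=0$.*

**Proof.** For (a), use Theorems 3.2 and 4.1 with $p=p_*$ and $r=Cn^{-1/2}$. Note that $\omega=1$ for large $n$ if $q>n^{1/3}$, and that the term $n^{-1/2}$ dominates otherwise. Part (b) follows from Theorem 3.2, and part (c) from Theorem 4.1 with $p=q$. □

## 5 Discussion

The criterion (1.1) differs from the FIC in an instructive way. In model (4.1) the matrix $Q$ is block diagonal and the focus does not involve $\gamma$, so the FIC assigns no bias to omitting $Z$. Nevertheless, omitted coefficients of norm $r$ enter the lower bound through $(qr/n)^{1/2}$. For distribution-free inference on a focus, the fit of the whole regression surface matters. The proof of (4.4) shows why. A small change of the error density near the true surface moves the quantile, and this change is harder to detect when the surface is poorly located.

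The same formula describes the cost of model uncertainty. If a candidate of dimension $p$ were known to be true, the theorems with $q=p$ would give the order $n^{-1/2}+(p/n)^{3/4}$, up to the logarithmic factor. Not knowing this adds $q^{5/8}n^{-3/4}$. Within the range (A0), that addition is harmless if $q=O(n^{2/5})$ or $p\ge q^{5/6}$.

Some questions remain open. The bounds differ by a factor $(\log n)^{1/4}$ for large $p$ or $r$, the number of candidates is fixed, and the dimensions are restricted by (A0). The constants in (T2) have not been optimized, and we do not claim that $\hat I$ can be computed in polynomial time.

## 6 Appendix: Proofs of technical results

We use Bernstein's inequality in the following form [see Boucheron, Lugosi and Massart (2013), Theorem 2.10]. If $E|\zeta|^k\le k!\,vb^{k-2}/2$ for all $k\ge2$, then an average of $N$ independent copies differs from $E\zeta$ by more than $\sqrt{2vx/N}+bx/N$ with probability at most $2e^{-x}$. For covering numbers, sub-Gaussian vectors and Dudley's entropy bound we refer to Vershynin (2018).

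Write $g_b=g(X;b)$ and $\Delta_b=g_b-g_\beta$, and let $F(\cdot|x)$ be the distribution function of $f(\cdot|x)$. By (A0) and (A2), $\|g_b-g_{b'}\|_{\psi_2}\le K\|b-b'\|$. Together with (A3) and the Paley–Zygmund inequality, this gives
$$E\min(\Delta_b^2,1)\ge ct_b^2. \tag{6.1}$$

### 6.1 Proof of (3.3) and (3.4)

The excess check risk of $b$ equals $E\int_0^{\Delta_b}(F(u|X)-\tau)\,du$. By (A1) and (6.1), it lies between $ct_b^2$ and $Ct_b^2$.

Let $b_j$ be the point of $\Theta_j$ nearest to $\beta$. The centered empirical check risk on $J_1$ has increments of sub-Gaussian norm at most $C\|b-b'\|/\sqrt n$. By Dudley's bound, its expected oscillation on $\{b\in\Theta_j:\|b-b_j\|\le t\}$ is at most $Ct\sqrt{p_j/n}$.

Suppose that $t/2<\|\hat\beta_j-b_j\|\le t$, where $t$ exceeds a large multiple of $r_j$. Since $\hat\beta_j$ is a minimizer, the oscillation is then at least $ct^2$. This has probability at most $C\sqrt{p_j/n}/t$. Summation over dyadic $t$ proves the first part of (3.3). In particular, $\|\hat\beta_0-\beta\|=O_P(h)$.

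Now condition on $J_1$ and fix a unit vector $u$. The $k$th moment of $(2h)^{-1}(u^\top\hat m)^21\{|Y-g_{\hat\beta_0}|\le h\}$ is at most $C^kk!\,h^{1-k}$. Bernstein's inequality and a $1/4$-net of the unit sphere, of size at most $9^q$, give
$$\|\hat Q-E[\hat Q|J_1]\|=O_P\Big(\sqrt{\frac{\bar q}{nh}}+\frac{\bar q}{nh}\Big)=O_P(h).$$
Given $X$, the mean of $(2h)^{-1}1\{|Y-g_{\hat\beta_0}|\le h\}$ differs from $f(0|X)$ by at most $K(h+|\Delta_{\hat\beta_0}|)$. With (A2) this yields $\|E[\hat Q|J_1]-Q\|\le C(h+\|\hat\beta_0-\beta\|)$, which completes the proof of (3.3).

Finally, $\Psi(b)=E[\hat m(X)(F(\Delta_b|X)-\tau)\mid J_1]$, and
$$|F(\Delta_b|X)-\tau-f(0|X)\Delta_b|\le K\Delta_b^2,\qquad\|\Delta_b-m(X,\beta)^\top(b-\beta)\|_{L^2}\le Kt_b^2 .$$
The Cauchy–Schwarz inequality and (A2) give $\|\Psi(b)-Q(b-\beta)\|\le Ct_b(t_b+\|\hat\beta_0-\beta\|)$. Now (3.4) follows from (3.3).

### 6.2 Proof of (3.5), (3.6) and (3.7)

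Condition on $J_1,J_2$, and let $P$ denote expectation over a new observation. Let $\psi_b$ be functions of $(X,Y)$ with
$$|\psi_b-\psi_{b'}|\le|w(X)|\,|s(b)-s(b')|+|g_b-g_{b'}|,\qquad\|w(X)\|_{\psi_2}\le C.$$
We claim that for $x\ge1$, with probability at least $1-Ce^{-x}$,
$$\sup_{b\in T(t,t',E)}|(P_N-P)(\psi_b-\psi_\beta)|\le C\Big(\sqrt{\frac{(p+x)t+qt'}n}+\frac{(q+x)\log^2n}n\Big). \tag{6.2}$$

Since $E[|s(b)-s(b')|\mid X]\le K|g_b-g_{b'}|$, we have
$$E|\psi_b-\psi_{b'}|^k\le C^kk!\,\|b-b'\|,\qquad k\ge2. \tag{6.3}$$
Put $\delta_l=2^{-l}t$, and let $l_0$ be the largest $l$ with $\delta_l\ge t'$. Cover the components of $b-\beta$ in $E$ and in $E^\perp$ separately. For $l\ge1$ this produces a $4\delta_l$-net inside the tube with log-cardinality at most
$$H_l=2pl+2q(l-l_0)_+ .$$
For $l=0$ use $\{\beta\}$. Stop at the first index $l_1$ with $\delta_{l_1}\le n^{-2}$, so that $l_1\le C\log n$.

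Put $x_l=2H_l+l+x$. By (6.3) and Bernstein's inequality, outside an event of probability $2e^{-l-x}$, every link of length at most $12\delta_l$ between the levels $l-1$ and $l$ contributes at most $C(\sqrt{\delta_lx_l/n}+x_l/n)$. As $\delta_{l_0}<2t'$, the sum of these bounds has the order stated in (6.2).

If $b'$ belongs to the last net and $\|b-b'\|\le4n^{-2}$, then
$$|\psi_b-\psi_{b'}|\le\Xi_{b'}:=|w|\,1\{|Y-g_{b'}|\le4n^{-2}\bar m\}+4n^{-2}\bar m .$$
By (A1) and (A2), $E\Xi_{b'}^k\le C^kk!/n$ for $k\ge1$. Bernstein's inequality gives $\max_{b'}(P_N+P)\Xi_{b'}\le Cx_{l_1}/n$ outside an event of probability $2e^{-x}$. This proves (6.2).

For (3.7), take $\psi_b=\hat v^\top\hat m\,s(b)/\max(1,\|\hat v\|)$ and a large constant $x$, and note that $\|\hat v\|=O_P(1)$.

For the first part of (3.5), take $\psi_b=u^\top\hat m\,s(b)$ with $u$ in a $1/2$-net of the unit sphere. Use $E=\mathbb R^q$, $x=C\bar q$ and $t=t'$, and apply a union bound over the net and over dyadic $t\in[1/n,2K]$. By (3.2), the last term in (6.2) is $O(\sqrt{\bar qa_n/n})$. The second part follows in the same way with $\psi_b=|s(b)-s(\beta)|$, because $P\psi_b\le Ct_b$.

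For (3.6), take $\psi_b=\operatorname{clip}(g_b-g_{\hat\beta_0})s(b)$. Then (6.2) gives $\sup_\Theta|(P_N-P)\psi_b|=o_P(1)$. By (A1) and (6.1),
$$P\psi_b\ge E\big[\operatorname{clip}(\Delta_b)(F(\Delta_b|X)-\tau)\big]-C\|\hat\beta_0-\beta\|\ge ct_b^2-o_P(1).$$
Hence (T3) implies (3.6).

### 6.3 Proof of (4.3)

From now on we work with $y=Y-g_0(W;\theta_0)$. For $\|\gamma\|=\rho$, put $t=Z^\top\gamma/\rho$ and $\bar t=t\,1\{|t|\le\log n\}$. Under $P_\gamma$ the conditional density of $y$ is $f(y-\rho t)$. Replacing $t$ by $\bar t$ changes the sample law by at most $nP(|t|>\log n)=o(1)$ in total variation. We make this replacement throughout, and note that $\rho\log n\to0$.

For two points $\gamma,\gamma'$ of the sphere, $(t,t')$ is standard bivariate normal with correlation $u=\gamma^\top\gamma'/\rho^2$. The orthonormal Hermite polynomials $\mathsf H_l$ therefore satisfy $E\,\mathsf H_l(t)\mathsf H_{l'}(t')=u^l1\{l=l'\}$. For fixed $\gamma'$ and $\gamma\sim\pi$, the even moments of $\sqrt d\,u$ are at most those of a standard normal variable. Thus
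$$E_\pi e^{du^2/4}\le\sqrt2. \tag{6.4}$$

A Hermite expansion in $t$ gives
$$E\int\frac{(f(y-\rho\bar t)-f(y))(f(y-\rho\bar t')-f(y))}{f(y)}\,dy=\sum_{l\ge0}\alpha_lu^l$$
with coefficients $\alpha_l\ge0$. By (4.2), $\sum_l\alpha_l\le K\rho^2$. The symmetry of $\bar t$, Jensen's inequality and the second part of (4.2) bound the constant coefficient by $K\rho^4$. Consequently
$$1+\chi^2(P_\pi,P_0)\le e^{Kn\rho^4}E_\pi e^{Kn\rho^2|u|}.$$
If $n\rho^2=c_1\sqrt d$, then $n\rho^4\to0$. By (6.4), the last expectation tends to one as $c_1\to0$, uniformly in $d$. This proves (4.3).

### 6.4 Proof of (4.4)

*Step 1: a kernel.* We construct a smooth function $\varphi(y,t)$ with $\varphi(t,t)=1$ and
$$\sup_y(\varphi^2+\varphi_y^2)+\int(\varphi^2+\varphi_y^2)\,dy\le C(\log d)(1+|t|)^C, \tag{6.5}$$
where $\varphi_y=\partial\varphi/\partial y$. For correlations $u\in[0,1]$ it will also satisfy
$$\Gamma(u):=E\int\big[\varphi(y,t)\varphi(y,t')+\varphi_y(y,t)\varphi_y(y,t')\big]dy\le C\omega_*^2\,\Gamma_0(u). \tag{6.6}$$

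If $n\rho^2\le d^{1-\kappa/2}$, fix an integer $k>8/\kappa$ and put
$$\varphi(y,t)=\frac{\mathsf H_k(y)\mathsf H_k(t)+\mathsf H_{k+1}(y)\mathsf H_{k+1}(t)}{\mathsf H_k(y)^2+\mathsf H_{k+1}(y)^2}.$$
Consecutive Hermite polynomials have no common zero. The coefficients of $\mathsf H_k(t)$ and $\mathsf H_{k+1}(t)$ are therefore bounded and square integrable in $y$, and so are their derivatives. Thus (6.5) and (6.6) hold with $\Gamma_0(u)=u^k$. In this case set $u_0=d^{-\kappa/8}$.

Otherwise put $\varsigma=2\sqrt{\log d}$ and $\varphi(y,t)=\int_1^2\cos(\xi\varsigma(y-t))\,d\xi$. Plancherel's identity gives
$$\Gamma(u)=C\int_1^2(\varsigma^{-1}+\varsigma\xi^2)\,e^{-\xi^2\varsigma^2(1-u)}\,d\xi$$
with an absolute constant $C$. Thus (6.5) and (6.6) hold with $\Gamma_0(u)=d^{-4(1-u)}$. In this case set $u_0=1/2$.

In both cases $\Gamma_0$ is increasing, and
$$d\,\Gamma_0(u_0)\to0,\qquad\Gamma_0(u)\le4u^2\quad\text{for }u_0\le u\le1. \tag{6.7}$$

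*Step 2: the alternatives.* Let $a=g_0(W;\theta_1)-g_0(W;\theta_0)$, so that $|a|\le C\Delta$. Fix a smooth function $\zeta$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Define
$$k_\gamma(X,y)=-(F(a)-\tau)\,\frac\partial{\partial y}\Big[\zeta(y-a)\,\varphi\Big(\frac{y-a}\rho,t\Big)\Big],\qquad\bar k_\gamma=k_\gamma1\{|t|\le\log n\}.$$
For large $n$, the function $k_\gamma(X,\cdot)$ is supported in $[-1,1]$ and has integral zero. Moreover
$$(\Delta/\rho)^2\le\frac d{n\rho}\le Cd^{3/4}n^{-1/2}\le Cn^{-3\kappa/4},$$
so (6.5) gives $\sup|\bar k_\gamma|\to0$.

Let $P'_\gamma$ be the i.i.d. sample law with the same covariate distribution and the conditional density
$$f(y-\rho t)+k_\gamma(X,y)\ \text{ if }|t|\le\log n,\qquad f(y-a-\rho t)\ \text{ otherwise}.$$
This is a probability density for large $n$. In the first case its distribution function at $a+\rho t$ equals
$$F(a)-(F(a)-\tau)\zeta(\rho t)\varphi(t,t)=\tau,$$
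and in the second case it equals $F(0)=\tau$. Hence $P'_\gamma$ follows the model with parameter $(\theta_1,\gamma)$. At a cost of $o(1)$ in total variation, we replace its conditional density by $f(y-\rho\bar t)+\bar k_\gamma$.

Let $\varphi_l(y)$ and $\tilde\varphi_l(y)$ be the Hermite coefficients of $\varphi$ and $\varphi_y$ in $t$. Then $\Gamma(u)=\sum_lu^l\int(\varphi_l^2+\tilde\varphi_l^2)\,dy$. By the product rule, the $l$th Hermite coefficient of $k_\gamma$ has squared $L^2(dy)$-norm at most $C\Delta^2\rho^{-1}\int(\varphi_l^2+\tilde\varphi_l^2)\,dy$. By (6.5) and the Gaussian tail of $t$, passing from $k_\gamma$ to $\bar k_\gamma$ changes inner products by $o(1/n)$. Therefore
$$n\Big|E\int\bar k_\gamma\bar k_{\gamma'}\,dy\Big|\le\frac{Cn\Delta^2}\rho\Gamma(|u|)+o(1)\le Cc_2^2\,d\,\Gamma_0(|u|)+o(1). \tag{6.8}$$

*Step 3: splitting off a common component.* Let $\lambda_0=\min_{[-2,2]}f\in(0,1/4]$, and let $\nu$ be the uniform density on $[-1,1]$. Define a conditional density $f_\gamma$ by the first of the two identities
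$$f(y-\rho\bar t)=\lambda_0\nu+(1-\lambda_0)f_\gamma,\qquad f(y-\rho\bar t)+\bar k_\gamma=\lambda_0\Big(\nu+\frac{\bar k_\gamma}{\lambda_0}\Big)+(1-\lambda_0)f_\gamma .$$
For large $n$, all components are probability densities.

Reveal for each observation the component from which it was drawn. This can only increase the total variation distance. The labels are independent of $\gamma$ and of the covariates, and they have the same law under both mixtures. Condition on them, and let $\mathcal O$ consist of the observations from the component $f_\gamma$. The pair $(\gamma,\mathcal O)$ also has the same law under both mixtures.

Put $f_0=(f-\lambda_0\nu)/(1-\lambda_0)$. Since $\lambda_0\nu\le f/2$, (4.2) gives $\chi^2(f_\gamma,f_0)\le C_f\rho^2$, where $C_f$ depends only on $f$. Let $\mathcal L_\gamma$ and $\mathcal L_0$ be the corresponding likelihoods of $\mathcal O$, and put $\mathcal L_\pi=\int\mathcal L_\gamma\,\pi(d\gamma)$. Under the joint law of $(\gamma,\mathcal O)$,
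$$E(\mathcal L_\gamma/\mathcal L_0)\le e^{C_fn\rho^2},\qquad E(\mathcal L_0/\mathcal L_\pi)\le1.$$
By Markov's inequality, the posterior density $\mathcal L_\gamma/\mathcal L_\pi$ exceeds
$$B=d^2e^{C_fn\rho^2}$$
with probability at most $2/d$. Let $\tilde\pi$ be the posterior restricted to the set where its density is at most $B$, without renormalization. Then $\tilde\pi\le B\pi$, and the discarded mass has expectation at most $2/d$.

*Step 4: the second moment.* Let $n'\le n$ be the number of remaining observations. Under the first mixture they are independent of $(\gamma,\mathcal O)$. Under the second, given $(\gamma,\mathcal O)$, they have the likelihood ratio
$$\mathcal R_\gamma=\prod_i\big(1+2\bar k_\gamma(X_i,y_i)/\lambda_0\big).$$
Under the first law, $E\mathcal R_\gamma=1$ and $E\mathcal R_\gamma\mathcal R_{\gamma'}=(1+\chi)^{n'}$, where $\chi=2\lambda_0^{-2}E\int\bar k_\gamma\bar k_{\gamma'}\,dy$. By (6.8), we can choose $c_2$ so small that
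$$n|\chi|\le d\,\Gamma_0(|u|)/32+o(1).$$
Split the following integral at $|u|=u_0$, and use (6.7), $\tilde\pi\le B\pi$ and (6.4). For every value of $\mathcal O$,
$$\begin{aligned}E\Big(\int(\mathcal R_\gamma-1)\,\tilde\pi(d\gamma)\Big)^2&\le\iint\big(e^{n|\chi|}-1\big)\,\tilde\pi(d\gamma)\tilde\pi(d\gamma')\\&\le o(1)+CB\,E_\pi\big[e^{du^2/8}1\{|u|>u_0\}\big]\\&\le o(1)+Cd^2\exp\big(C_fn\rho^2-du_0^2/8\big).\end{aligned}$$
In the first case of Step 1, $du_0^2=d^{1-\kappa/4}$ and $n\rho^2\le d^{1-\kappa/2}$, so this bound tends to zero. In the second case $du_0^2/8=d/32$, and the bound tends to zero if $c_0\le1/(64C_f)$.

The $L^1$-distance between the two conditional laws is at most the square root of this bound plus twice the discarded posterior mass. Averaging over $\mathcal O$ and the labels proves (4.4).
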